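# A Short Proof of the Hierarchical L-Search Guarantee and Its Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hua, Lau, Pei and Wu cluster sensor readings bottom-up in a tree of height $h$. The objective is the sum of metric distances, and each internal node runs a $b$-approximation algorithm. Their main theorem states an overall approximation factor of $2^{h-2}b^{h-1}$. We analyze the method with one inequality and obtain the factor $(1+b)^{h-1}-1$. This proves the theorem whenever $(1+b)^{h-1}-1\le 2^{h-2}b^{h-1}$, in particular for all $b\ge2$. For every other pair $(b,h)$ the theorem is false as stated: with worst-case local solutions in high-dimensional maximum-norm spaces, our factor is approached as the fan-out grows. If cost is measured on the weighted points received by the root, rather than on the original readings, the same short proof gives the stated factor for all $b\ge1$.

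**Index Terms**—Hierarchical L-search, k-median, approximation factor, in-network aggregation

## 1 Introduction

A sensor network can save communication by summarizing its readings on the way to the data center. In the *hierarchical L-search method* of Hua *et al.* [1], adapted from Guha *et al.* [2], each internal node of a tree clusters the points it receives and forwards only weighted centers. The root returns $k$ centers.

Theorem 1 of [1], from which the other approximation factors in that paper are derived, asserts that the method has approximation factor

$$\alpha=2^{h-2}b^{h-1}.$$

Here $h$ is the height of the tree and $b$ is the factor of the algorithm used at the nodes.

The existing analyses compare several optimal solutions: those of the pieces, that of their union, and that of the weighted summary. They combine these comparisons into a result for two levels and then recurse. We show that these intermediate problems can be dispensed with.

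First, we give a proof that keeps track of a single number, the total length of the paths along which the readings have moved. It needs no lemmas. It yields the factor $(1+b)^{h-1}-1$ in every metric space, and hence the factor $\alpha$ whenever

$$(1+b)^{h-1}-1\le 2^{h-2}b^{h-1}.\tag{1}$$

Condition (1) holds for all $b\ge2$. For the sum of distances computed at the root, the proof gives $\alpha$ for all $b\ge1$.

Second, we show that the unrestricted statement in [1] cannot be proved. Whenever (1) fails, it has a counterexample with a sufficiently large fan-out, in a maximum-norm space. Thus the short proof covers every pair $(b,h)$ for which the statement is true.

Last, we apply the same inequality to outdated readings, at the price of an additive error.

Table 1 collects the notation.

**TABLE 1.** Notation.

| Symbol | Meaning |
|---|---|
| $S$, $n$ | the readings and their number |
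| $h$, $m=h-1$ | tree height and number of clustering levels |
| $t$ | fan-out parameter |
| $b$ | local approximation factor |
| $\widehat C$ | the centers returned by the root |
| $opt$ | optimal cost of $S$ with $k$ centers |

Section 2 sets up the model and discusses earlier analyses. Section 3 contains the proof. Section 4 determines the range of validity, Section 5 treats outdated readings, and Section 6 concludes.

## 2 Problem Definition and Related Work

### 2.1 Problem Definition

Let $d$ be a metric. For a finite multiset $X$ and a nonempty finite set $C$ of centers, write

$$d(x,C)=\min_{c\in C}d(x,c),\qquad dsum(X,C)=\sum_{x\in X}d(x,C).$$

Centers may lie anywhere in the space. Let $opt$ be the infimum of $dsum(S,C)$ over sets of at most $k$ centers. This objective is called k-means in [1]. Since the distances are not squared, it is more commonly called k-median.

*Definition 1 (Hierarchical L-search):* The readings are the leaves of a rooted tree in which every root-to-leaf path has $h\ge2$ nodes. The internal nodes form levels $1,\dots,m$, numbered upward. Each internal node $u$ receives a multiset $X_u$ from its children and chooses a set $C_u$ of centers. It replaces every element of $X_u$ by a nearest center and passes on the resulting multiset, so a center of weight $w$ counts as $w$ copies. The root chooses a set $\widehat C$ of at most $k$ centers. □

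In the full *reading reporting tree* of [1], $n=t^hk$. Each level-1 node has $t^2k$ children, each higher node has $t$ children, and each internal node other than the root chooses $tk$ centers. Our upper bounds do not depend on these numbers.

*Definition 2 (Local guarantee):* A run has *local factor* $b\ge1$ if, for every internal node $u$ and every set $C$ of at most $k$ centers,

$$dsum(X_u,C_u)\le b\cdot dsum(X_u,C).\tag{2}$$

□

A $b$-approximation algorithm for $k$ centers satisfies (2). So does one for $tk$ centers, because allowing more centers cannot increase the optimum.

The approximation factor of the method, in the usual sense, compares the *true cost* $dsum(S,\widehat C)$ with $opt$. We also consider the *root cost* $dsum(X_{\rm root},\widehat C)$, which the root can compute from its own input.

### 2.2 Related Work

#### 2.2.1 Divide-and-Conquer Clustering

The closest work is that of Guha *et al.* [2], [3]. They bound the sum of the optima of the pieces, bound the optimum of the weighted summary, derive a two-level guarantee, and iterate it. Lemmas 3 and 4 of [1] follow this plan.

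The two facts behind our proof are already present in [2]. A global solution is feasible for every piece, and moving points changes the cost of a solution by at most the distance moved. Charging a summary to the optimum plus the cost incurred so far also appears in the streaming algorithm of Charikar *et al.* [4]. We do not claim these ideas, and a careful iteration of the inequalities of [2] would also lead to our constant. The simplification is to apply both facts at once, to a whole level and one fixed comparison solution. This removes the auxiliary optima and the two-level composition step.

#### 2.2.2 Dependence on the Height

Costa and Farokhnejad [5] review the analysis of [2]. They remark that its exponential loss in the number of levels appears unavoidable, and they avoid the loss with a different merging rule. Section 4 determines the exact worst-case loss over all fan-outs in the present model, where centers need not be input points. We are not aware of an earlier matching example.

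## 3 A Path Length Proof

*Theorem 1 (Quality – hierarchical L-search):* In any metric space, a run with local factor $b$ satisfies

$$dsum(S,\widehat C)\le\big((1+b)^{h-1}-1\big)\,opt$$

and

$$dsum(X_{\rm root},\widehat C)\le b(1+b)^{h-2}\,opt.$$

*Proof:* Fix a set $C$ of at most $k$ centers. Each reading $s$ moves along a path $s=s_0,s_1,\dots,s_m$, where $s_j$ is the center that replaces it at level $j$. Put

$$L_0=dsum(S,C),\qquad L_j=L_{j-1}+\sum_{s\in S}d(s_{j-1},s_j).$$

The inputs of the level-$j$ nodes together form the multiset $\{s_{j-1}:s\in S\}$. Therefore

$$L_j-L_{j-1}\;\le\; b\sum_{s\in S}d(s_{j-1},C)\;\le\; b\,L_{j-1}.\tag{3}$$

The first inequality is (2), summed over the level. The second is the triangle inequality: $s_{j-1}$ can reach $C$ by retracing its path to $s$ and continuing to the center of $C$ nearest to $s$. These routes have total length $L_{j-1}$.

Hence $L_j\le(1+b)^jL_0$. Every path ends in $\widehat C$, so the true cost is at most

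$$L_m-L_0\le\big((1+b)^m-1\big)L_0.$$

The root cost equals $L_m-L_{m-1}$, which is at most $bL_{m-1}\le b(1+b)^{m-1}L_0$. Take the infimum over $C$. □

*Corollary 1 (The factor of [1]):* In a run with local factor $b\ge1$, the root cost is at most $\alpha\cdot opt$. The true cost is at most $\alpha\cdot opt$ whenever (1) holds, in particular whenever $b\ge2$.

*Proof:* The first claim follows from $1+b\le2b$, and the second is immediate from Theorem 1. To check (1) for $b\ge2$, let $a_j=(1+b)^j-1$. Then $a_1=b\le a_j$, so

$$a_{j+1}=(1+b)a_j+b\le(2+b)a_j\le2b\,a_j.$$

Thus $a_m\le(2b)^{m-1}b=\alpha$. □

For example, with $b=2$ and $h=4$, Theorem 1 gives the factor 26, while $\alpha=32$.

## 4 The Range of Validity

The proof of Lemma 4 in [1] estimates the cost of clustering the weighted centers. It does not add the cost of moving the readings to those centers. For $h=3$, the two costs are at most $b(1+b)\,opt$ and $b\cdot opt$. The first coefficient never exceeds $\alpha=2b^2$, but their sum does when $b<2$. The next theorem shows that both costs can be incurred almost in full on the same input.

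*Theorem 2 (Lower bound – hierarchical L-search):* Let $b\ge1$, and let $h\ge2$, $t\ge2$ and $k\ge1$ be integers. For some dimension $l$, there are $t^hk$ readings in $\mathbb R^l$ with the maximum norm, and a run on the full reading reporting tree, with the following properties. Every node returns a $b$-approximate solution for the number of centers it chooses, $opt>0$, and

$$\frac{dsum(S,\widehat C)}{opt}\ \ge\ \Big(1+b\big(1-\tfrac1t\big)\Big)^{h-2}\Big(1+b\big(1-\tfrac1{t^2}\big)\Big)-1.$$

□

Appendix A gives the construction. It is not needed for Section 3.

*Corollary 2 (Exact range):* Fix $b\ge1$ and $h\ge2$. Over all metric spaces, all reading reporting trees of height $h$, and all $b$-approximate local algorithms, the supremum of $dsum(S,\widehat C)/opt$ is $(1+b)^{h-1}-1$. Consequently, Theorem 1 of [1] holds for $(b,h)$ if and only if (1) holds.

*Proof:* Combine Theorem 1 with Theorem 2 as $t\to\infty$. □

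For $h=2$, condition (1) is an equality. For $h\ge3$, dividing it by $b^m$ gives

$$\sum_{i=0}^{m-1}\binom mi b^{-i}\le2^{m-1}.$$

The left side is strictly decreasing in $b$ and equals $2^m-1>2^{m-1}$ at $b=1$. So (1) is equivalent to $b\ge b_h$ for a threshold $b_h\in(1,2]$. For instance, $b_3=2$ and $b_4=(1+\sqrt5)/2$.

Small trees already give counterexamples when the nodes return optimal solutions, that is, when $b=1$.

- For $h=t=3$ and $k=1$, there are 27 readings and the ratio is at least $58/27$, while $\alpha=2$.
- For $h=t=4$ and $k=5$, the tree shape used in the simulations of [1], the ratio is at least $1263/256>4.9$, while $\alpha=4$.

These examples choose unfavorably among the admissible local solutions. They do not describe the behavior of a particular solver on typical data.

## 5 Outdated Readings

The reporting threshold method of [1] runs the tree on stored values $\tilde s$ that satisfy $d(s,\tilde s)\le\Delta$. In our proof, this only adds one step at the start of each path.

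*Theorem 3 (Quality – reporting threshold):* If the run on the stored values has local factor $b$, then

$$dsum(S,\widehat C)\le\big((1+b)^{h-1}-1\big)\,opt+(1+b)^{h-1}n\Delta.$$

*Proof:* In the proof of Theorem 1, take $s_0=\tilde s$ and $L_0=dsum(S,C)+n\Delta$. Inequality (3) still holds, because the extra steps from $\tilde s$ to $s$ have total length at most $n\Delta$. The true cost is at most

$$n\Delta+L_m-L_0\le n\Delta+\big((1+b)^m-1\big)L_0.$$

Substitute $L_0$ and take the infimum over $C$. □

Some additive term is necessary, although Theorem 3 of [1] is stated without one. Let $k=1$, and let all readings on the real line report $0$ and then move to $\Delta/2$, where $\Delta>0$. No reading reports again, so the root returns $0$. The true cost is $n\Delta/2$, while $opt=0$.

## 6 Conclusions

The analysis of hierarchical L-search reduces to one observation: each level multiplies the total path length, including the connections to a fixed solution, by at most $1+b$. This proves the guarantee of [1] for exactly those pairs $(b,h)$ for which it holds in general metric spaces.

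We have not determined the exact factor for a fixed fan-out, a fixed dimension, or Euclidean distance. The sampling and lazy methods of [1] involve further arguments that are not examined here.

## Appendix A: Proof of Theorem 2

The local solutions are certified by a packing bound. It is an instance of the standard dual argument for k-median (compare [6]), and we prove it directly.

*Lemma 1:* Let $r>0$, and let $P$ consist of $q$ groups of $g\ge2$ points each, in any metric space. Suppose that distinct points in the same group are at distance at least $2(1-1/g)r$, and that points in different groups are at distance at least $2r$. Then every set $C$ of at most $q$ centers satisfies

$$dsum(P,C)\ge q(g-1)r.$$

*Proof:* For $c\in C$, let

$$B_c=\{p\in P:d(p,c)<r\},\qquad G_c=\sum_{p\in B_c}\big(r-d(p,c)\big).$$

We claim that $G_c\le r$. This is clear if $|B_c|\le1$. Otherwise, order $B_c$ cyclically and add the triangle inequalities through $c$ for consecutive points. This gives

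$$\sum_{p\in B_c}d(p,c)\ge|B_c|(1-1/g)r.$$

The set $B_c$ lies within one group, so $G_c\le|B_c|\,r/g\le r$.

If $r-d(p,C)$ is positive, it occurs as a term of $G_c$ for a center $c$ nearest to $p$. Hence

$$qgr-dsum(P,C)\le\sum_{c\in C}G_c\le qr.\qquad\square$$

*Proof of Theorem 2:* Put $g_j=t$ for $1\le j<m$ and $g_m=t^2$. Define

$$\beta_j=b(1-1/g_j)\ge\tfrac12,\qquad r_0=1,\qquad r_j=(1+\beta_j)r_{j-1}.$$

The ratio claimed in the theorem is $r_m-1$.

*The space.* Build a forest with layers $V_0,\dots,V_m$ and $|V_m|=k$. Each vertex of $V_j$, for $j\ge1$, has $g_j$ children in $V_{j-1}$, joined to it by edges of length $r_j-r_{j-1}=\beta_jr_{j-1}$. Add a vertex $o$, joined to every vertex of $V_0$ by an edge of length 1.

Let $d$ be the shortest-path metric. The Fréchet map $v\mapsto(d(v,x))_x$, with one coordinate per vertex, embeds it isometrically in a maximum-norm space. The readings are $S=V_0$, so $n=t^hk$.

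Give $o$ altitude $0$ and the vertices of $V_j$ altitude $r_j$. The length of each edge is the difference between the altitudes of its ends. This has two consequences for $1\le j\le m$.

(a) The unique nearest vertex of $V_j$ to $v\in V_{j-1}$ is its parent. Indeed, a path from $v$ to $V_j$ has length at least $r_j-r_{j-1}$, with equality only if it climbs at every edge. The only edge climbing from $v$ leads to its parent.

(b) Siblings in $V_{j-1}$ are at distance at least $2(1-1/g_j)r_{j-1}$, and other distinct vertices of $V_{j-1}$ are at distance at least $2r_{j-1}$. Indeed, a path through $o$ has length at least $2r_{j-1}$. A path avoiding $o$ must visit a common ancestor. For siblings, it has length at least

$$2\beta_jr_{j-1}\ge2(1-1/g_j)r_{j-1}.$$

For other pairs, such a path exists only if $j<m$, and it has length at least

$$2(r_{j+1}-r_{j-1})\ge2\big(\tfrac94-1\big)r_{j-1}>2r_{j-1}.$$

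*The run.* We prescribe the centers of the reporting tree from the top down. The root chooses $V_m$. The input of any node is the set of forest children of its prescribed centers, which has $t^2k$ vertices. For a node above level 1, split this input into $t$ sets of $tk$ vertices and prescribe one set to each of its child nodes. The inputs of the level-1 nodes then partition $V_0$, which determines the placement of the readings at the leaves.

By (a) and induction on the level, the method moves every reading to its successive forest ancestors. In particular, all input vertices at level $j$ have the same weight $w$.

Consider a level-$j$ node with $q$ prescribed centers. Its input consists of $q$ groups of $g_j$ siblings. By (b) and Lemma 1, any $q$ centers in the ambient space cost at least $wq(g_j-1)r_{j-1}$. The prescribed centers cost

$$wqg_j\beta_jr_{j-1}=b\cdot wq(g_j-1)r_{j-1}.$$

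They are therefore a $b$-approximate solution.

*The costs.* Every reading is at distance $r_m-1$ from $\widehat C=V_m$, so the true cost is $n(r_m-1)$. The single center $o$ shows that $opt\le n$. Also $opt>0$, because $S$ has more than $k$ distinct points. The ratio is thus at least $r_m-1$. □
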